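# Per-Step Coverage of Drift-Aware Spectral Conformal Prediction on Arbitrary Streams: A Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the per-step coverage bound for drift-aware spectral conformal prediction (DASC) need independent residuals? No, and it needs no other model either. Opoku and Banahene (2026) proved their bound under a Lipschitz condition and a conditional independence assumption that their forecasters cannot satisfy exactly. We prove a bound for the same method on every stream, with coverage conditional on the whole past. The bias term is three times the weighted Kolmogorov distance between the past and present conditional laws of the residual, and the factor three cannot be lowered. Under the Lipschitz condition alone, the original bias term is recovered with factor one. For a fixed configuration of the method, the sampling term has order $n_{\mathrm{eff}}^{-1/2}$, without the logarithm of the earlier bound. For the ungated method, a matching lower bound determines its dependence on the feature dimension, the bandwidth and the confidence level. The bound also passes from the adaptive level to the nominal level. Absolute constants are not evaluated.

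**Keywords:** conformal prediction; adaptive conformal inference; time series; martingale empirical process; chaining

**MSC 2020 classes:** 62G15; 62M10; 60E15

## 1 Introduction

Can the coverage of a kernel-weighted conformal interval, given the whole past, be bounded without a model for the stream? It can. Let $F_i$ be the distribution function of the $i$th residual given its past. For every stream, with probability at least $1-\eta$, the DASC interval $C_t$ at level $\alpha_t\in[0,1]$ satisfies

$$
\bigl|\mathbb P\{Y_t\in C_t\mid\text{past}\}-(1-\alpha_t)\bigr|\le 3\sum_i w_{i,t}\|F_i-F_t\|_\infty+c_0\sqrt{\frac{\Gamma+g_t+\log(2/\eta)}{n_{\mathrm{eff},t}}}+\pi_t .
$$

Here $w_{i,t}$ are the calibration weights, $n_{\mathrm{eff},t}$ is their effective sample size and $c_0$ is an absolute constant. The terms $\Gamma$ and $g_t$ are computable, and they stay bounded as the pool grows. The tie term $\pi_t$ vanishes when $F_t$ is continuous.

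The starting point is Theorem 1 of Opoku and Banahene (2026). It assumes that the residuals are independent given the entire feature path, and that their laws are Lipschitz in the feature, with constant $L$ and slack $\delta$. Apart from ties, it bounds the coverage error by $L\bar d_t+\delta$, where $\bar d_t$ is the weighted feature distance, plus a term of order $\{\log(n_{\mathrm{eff},t}/\eta)/n_{\mathrm{eff},t}\}^{1/2}$. Its authors point out that the independence cannot hold exactly, since later features are computed from the observations that define earlier residuals. They prove no approximate version, and their alternative argument under mixing requires fixed weights.

There are two obstacles to removing the assumption. First, the weight of an old residual depends on the current feature, so the weighted sum is not a martingale. Second, even with equal weights, the empirical distribution function of a dependent sequence need not approach the average of the conditional laws. The concentration step of the earlier proof is therefore false in general. We compare the empirical distribution function directly with $F_t$, although $F_t$ may depend on the calibration residuals in any way.

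**Contributions.**

1. *A bound for every stream* (Theorem 1(a)). It uses no independence, mixing, stationarity or smoothness. Its main ingredient is a concentration inequality that holds for all comparison laws at once, including those chosen after seeing the data (Lemma 3 and Corollary 1).
2. *The earlier bias term without independence* (Theorem 1(b)). The Lipschitz condition alone gives $L\bar d_t+\delta$, and the sampling term loses its factor $\sqrt{\log n_{\mathrm{eff},t}}$.
3. *The nominal level* (Theorem 2). For the free and the projected update, the distance of the coverage from $1-\alpha$ is bounded by the recent error terms plus a term of order $\sqrt\gamma$, where $\gamma$ is the step size.
4. *Matching lower bounds* (Theorem 3). No factor below three is valid. Without the gate, the sampling term is optimal up to a factor that depends only on $\alpha$.

Section 2 reviews earlier work and Section 3 recalls the method. The results are in Section 4 and their limits in Section 5. Appendix A contains the proofs.

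## 2 Related work

**Weighted and localised calibration.** Barber et al. (2023) give a coverage bound for any joint law. It concerns marginal coverage and fixed weights, and it involves total-variation distances between swapped data sequences. Guan (2023) and Hore and Barber (2025) develop localisation for exchangeable data, and Conrad et al. (2026) prove finite-sample conditional guarantees for it under smoothness conditions. Lai and Raskutti (2026) combine localisation with an adaptive level and control long-run coverage.

**Dependence and drift.** Coverage bounds for time series are available under mixing or functional dependence (Oliveira et al., 2024; Lee et al., 2025; Halkiewicz, 2026; Zhai et al., 2026). He and Yang (2026) obtain sharp calibration rates and coverage given the current covariate, and leave nonstationary series open. Liang et al. (2026) measure drift in the Kolmogorov distance and obtain minimax rates for coverage given the past, with independent observations. Here the laws $F_i$ are random and their dependence on the past is unrestricted.

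**Distribution functions of adapted sequences.** Thresholds obey no uniform martingale law of large numbers (Rakhlin et al., 2015). Mineiro and Howard (2023) and Hultberg et al. (2026) nevertheless construct valid bands for the average conditional law. The widths depend on the smoothness of that law and on the depth of a binary search tree, respectively. Their bands are observable and uniform in time, which our bound is not. Our sampling term, on the other hand, has order $n^{-1/2}$ on every stream, and our target is the law of the next residual.

**The factor three.** A factor three from the triangle inequality is familiar in density estimation with independent data (Yatracos, 1985; Bousquet et al., 2019). There it pays for selecting a member of a class. Here it pays for dependence. We know of no earlier form of Corollary 1 or of its lower bound.

**Techniques.** Lemma 2 is a standard bracketing argument, in the manner of Ossiander (1987) and van de Geer (1995). Lemma 3 absorbs fluctuations into a negative quadratic term, as in the offset method of Rakhlin and Sridharan (2014). Lemma 4 combines the Gaussian variational method (Catoni and Giulini, 2017; Chugg and Ramdas, 2025) with the positive representation of the Gaussian kernel used by Choromanski et al. (2021). Theorem 3(a) adapts the binary-search construction behind the negative result for thresholds.

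## 3 The method

### 3.1 Setting and notation

A forecast $\widehat f_t$ of $Y_t$ gives the residual $R_t=|Y_t-\widehat f_t|$. Let $(\mathcal F_t)_{t\ge0}$ be any filtration to which the residuals are adapted. The main case is $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. A sequence is *predictable* if its term at time $t$ is $\mathcal F_{t-1}$-measurable. Fix regular versions of

$$F_t(r)=\mathbb P\{R_t\le r\mid\mathcal F_{t-1}\}.$$

The features $S_t\in\mathbb R^K$ are predictable and have Euclidean norm $\|S_t\|\le1$. The normalised periodogram features of DASC have both properties. We write $\|\cdot\|_\infty$ for the supremum norm, and $C$ for absolute constants that may change from line to line.

### 3.2 Drift-aware spectral conformal prediction

The pool at time $t$ consists of the latest $n_t\ge1$ residuals, where $n_t$ is deterministic. A predictable gate keeps the latest $m_t\in\{1,\dots,n_t\}$ of them. DASC computes $m_t$ from a drift score, but any rule is allowed here. For a bandwidth $h>0$, the weights are

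$$w_{i,t}\propto e^{-\|S_i-S_t\|^2/h^2}\,\mathbf 1\{t-m_t\le i<t\},\qquad \sum_iw_{i,t}=1 .$$

They define

$$\widehat F_{w,t}(r)=\sum_iw_{i,t}\mathbf 1\{R_i\le r\},\qquad n_{\mathrm{eff},t}=\Bigl(\sum_iw_{i,t}^2\Bigr)^{-1},\qquad \bar d_t=\sum_iw_{i,t}\|S_i-S_t\| .$$

At a predictable level $\alpha_t\in(0,1)$, put $q_t=\inf\{r:\widehat F_{w,t}(r)\ge1-\alpha_t\}$ and $C_t=[\widehat f_t-q_t,\widehat f_t+q_t]$. Let $\pi_t$ be the smaller of the jumps of $\widehat F_{w,t}$ and $F_t$ at $q_t$. We set $C_t=\mathbb R$ if $\alpha_t\le0$ and $C_t=\emptyset$ if $\alpha_t\ge1$, with $\pi_t=0$ in both cases.

Let $E_t=\mathbf 1\{Y_t\notin C_t\}$ and fix a target $\alpha\in(0,1)$. The *free update* of Gibbs and Candès (2021) starts at $\alpha_{t_0}=\alpha$ and sets $\alpha_{t+1}=\alpha_t+\gamma(\alpha-E_t)$, with $0<\gamma\le1$. The *projected update* follows each step by projection onto a fixed closed subinterval of $[0,1]$ that contains $\alpha$.

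### 3.3 Quantities in the bounds

The mismatch, the kernel cost and the gate cost are

$$
\Delta_t=\sum_iw_{i,t}\|F_i-F_t\|_\infty,\qquad 
\Gamma=K\log\Bigl(1+\frac1{Kh^4}\Bigr),\qquad 
g_t=\log\bigl(n_t\,n_{\mathrm{eff},t}\max_iw_{i,t}^2\bigr).
$$

For the ungated method, $m_t\equiv n_t$, we set $g_t=0$ instead. Any two positive weights have ratio at most $e^{4/h^2}$. This and elementary inequalities for the logarithm give

$$\log(1+h^{-4})\le\Gamma\le h^{-4},\qquad 0\le g_t\le\log(n_t/m_t)+8h^{-2}.\tag{1}$$

The gate of DASC keeps at least a fixed share of the pool. Both costs are then bounded independently of the pool size and of $K$.

## 4 Theory

Lemma 1 is proved here and the other statements in Appendix A. In Sections 4.1 and 4.2 we fix $t$ and renumber the pool as $1,\dots,n$, so that $t=n+1$.

### 4.1 Reduction to uniform variables

Enlarge the probability space by uniform variables $V_1,\dots,V_n$ on $[0,1]$, independent of each other and of everything else, and add $V_1,\dots,V_i$ to $\mathcal F_i$. Put

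$$U_i=F_i(R_i^-)+V_i\{F_i(R_i)-F_i(R_i^-)\}.$$

This distributional transform is uniform on $[0,1]$ given $\mathcal F_{i-1}$ (Rüschendorf, 2009). In particular, the $U_i$ are independent.

Let $D_{ij}=\|F_i-F_j\|_\infty$, which is $\mathcal F_{i-1}$-measurable for $j\le i$, and let

$$\mathcal A=\{b\in[0,1]^n:\ |b_i-D_{ij}|\le b_j\ \text{ for all }i,j\}.$$

For $a\in[0,\infty)^n$ and $L\ge0$ define

$$
A_L(a)=\sup_{u\in[0,1],\,\|s\|\le1}\ \sum_ia_i\bigl(\mathbf 1\{U_i\le v_i\}-v_i\bigr),\qquad v_i=\min\{1,u+L\|S_i-s\|\},
$$

$$
B(a)=\sup_{u\in[0,1],\,b\in\mathcal A}\ \Bigl[\sum_ia_i\bigl(\mathbf 1\{u<U_i\le u+b_i\}-3b_i\bigr)\Bigr]^+ .
$$

Both are non-negative, convex and positively homogeneous in $a$. They are semialgebraic functions of $(a,U,S,D)$, hence measurable.

**Lemma 1 (Pathwise comparison).** *For every probability vector $w$, distribution function $G$ and $r\in\mathbb R$,*

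$$\sum_iw_i\mathbf 1\{R_i\le r\}-G(r)\le3\sum_iw_i\|F_i-G\|_\infty+A_0(w)+B(w).\tag{2}$$

*Suppose that $\|s\|\le1$, $\delta\ge0$, and $\|F_i-G\|_\infty\le L\|S_i-s\|+\delta$ whenever $w_i>0$. Then also*

$$\sum_iw_i\mathbf 1\{R_i\le r\}-G(r)\le L\sum_iw_i\|S_i-s\|+\delta+A_L(w).\tag{3}$$

*The negative of the left side obeys the same bounds, with $A_L$ and $B$ computed from the variables $1-U_i$.*

*Proof.* If $R_i\le r$ then $U_i\le F_i(r)$. Put $u=G(r)$ and $b_i=\|F_i-G\|_\infty$. The triangle inequality gives $b\in\mathcal A$, and $F_i(r)\le u+b_i$. Hence

$$\mathbf 1\{R_i\le r\}\le\mathbf 1\{U_i\le u\}+\mathbf 1\{u<U_i\le u+b_i\},$$

which gives (2). For (3) take $u=\min\{1,G(r)+\delta\}$, so that $F_i(r)\le v_i\le G(r)+\delta+L\|S_i-s\|$ whenever $w_i>0$. For the opposite sign, $R_i>r$ implies $1-U_i\le1-F_i(r)$, and the same argument applies with $1-G(r)$ in place of $G(r)$. ∎

### 4.2 Concentration without independence

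The first two lemmas concern predictable weights.

**Lemma 2 (Lipschitz thresholds).** *Put $H_0=1$, and $H_L=1+K\log(2+L)$ for $L>0$. If $a_i\ge0$ is predictable and $\sum_ia_i^2\le1$, then for all $x\ge0$,*

$$\mathbb P\{A_L(a)>C\sqrt{H_L+x}\}\le e^{-x}.$$

**Lemma 3 (Distances chosen in hindsight).**

*(a) If $\chi_i\in\{0,1\}$ is predictable and $\sum_i\chi_i\le N$ for an integer $N\ge1$, then $\|B(\chi)\|_{L^p}\le CN^{2/5}p^{3/5}$ for all $p\ge1$.*

*(b) If $a_i\ge0$ is predictable and $\sum_ia_i^2\le1$, then $\mathbb P\{B(a)>C\sqrt{1+x}\}\le e^{-x}$ for all $x\ge0$.*

Lemma 3 is the main step, and it assumes nothing about the size of $\mathcal A$. The idea is to replace $G$ at time $i$ by the law $F_j$, $j\le i$, that has come closest to $G$ so far. Then

$$b_i\le D_{ij}+b_j\le b_i+2b_j\le3b_i .$$

Once the rounded running minimum of $b$ is specified, the rounded version of $D_{ij}+b_j$ is predictable. There are few such monotone sequences, so a union bound is possible. Chaining over the rounding precision keeps the factor at exactly three.

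The next lemma passes to the weights of the method, which are not predictable in $i$.

**Lemma 4 (Kernel weights and gate).** *Let $(Z,H)$ be $(A_L,H_L)$ or $(B,1)$, and let $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$Z(w_{\cdot,t})\le C\sqrt{\frac{H+\Gamma+g_t+\log(1/\eta)}{n_{\mathrm{eff},t}}}.$$

### 4.3 A per-step bound at the adaptive level

**Theorem 1 (Coverage on an arbitrary stream).** *There is an absolute constant $c_0$ with the following property. Fix $t$ and $\eta\in(0,1)$, and put*

$$\varepsilon_t(\eta)=c_0\sqrt{\frac{\Gamma+g_t+\log(2/\eta)}{n_{\mathrm{eff},t}}}.$$

*Define $\Lambda_t$ in either of two ways.*

*(a) For any stream, let $\Lambda_t=3\Delta_t+\varepsilon_t(\eta)$.*

*(b) If constants $L,\delta\ge0$ satisfy $\|F_i-F_t\|_\infty\le L\|S_i-S_t\|+\delta$ for all $i$ in the gated pool, almost surely, let*

$$\Lambda_t=L\bar d_t+\delta+\varepsilon_t(\eta)+c_0\sqrt{K\log(2+L)/n_{\mathrm{eff},t}} .$$

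*Then the event $\mathcal B_t=\{\|\widehat F_{w,t}-F_t\|_\infty\le\Lambda_t\}$ belongs to $\mathcal F_{t-1}$, and $\mathbb P(\mathcal B_t\mid\mathcal F_0)\ge1-\eta$. On this event, whenever $\alpha_t\in[0,1]$,*

$$1-\alpha_t-\Lambda_t\le\mathbb P\{Y_t\in C_t\mid\mathcal F_{t-1}\}\le1-\alpha_t+\Lambda_t+\pi_t.\tag{4}$$

In words: whatever the dependence, coverage is close to the current level on those paths where the weights fall on times whose conditional laws resemble the present one.

*Relation to earlier work.* To recover the setting of Opoku and Banahene (2026, Theorem 1), take $\mathcal F_i=\sigma(S_1,\dots,S_t,R_1,\dots,R_i)$. Their independence assumption identifies $F_i$ with their regime law at $S_i$, and their Lipschitz assumption gives the hypothesis of (b). The bias term is then the same as theirs, and the tie term is no larger. By (1), for fixed $K$, $h$, $L$, $\eta$ and gate share, the sampling term improves from order $\sqrt{\log n_{\mathrm{eff},t}/n_{\mathrm{eff},t}}$ to order $n_{\mathrm{eff},t}^{-1/2}$. Part (b) does not need their independence assumption, and part (a) needs neither assumption.

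For equal weights, the leading constant is the one for an independent, identically distributed sample.

**Corollary 1 (Equal weights).** *Let $\widehat F_n$ be the empirical distribution function of an adapted sequence $R_1,\dots,R_n$, and let $\eta\in(0,1)$. With probability at least $1-\eta-1/n$, simultaneously for all distribution functions $G$,*

$$\|\widehat F_n-G\|_\infty\le\frac3n\sum_{i=1}^n\|F_i-G\|_\infty+\sqrt{\frac{\log(2/\eta)}{2n}}+C\Bigl(\frac{\log 2n}{n}\Bigr)^{3/5}.$$

### 4.4 A per-step bound at the nominal level

**Theorem 2 (Coverage near $1-\alpha$).** *Run the free or the projected update on any stream. Fix $t\ge t_0$ and $\eta\in(0,1)$, and put $\omega_j=\gamma(1-\gamma)^{t-1-j}$ for $t_0\le j<t$. With probability at least $1-3\eta$,*

$$
\begin{aligned}
\bigl|\mathbb P\{Y_t\in C_t\mid\mathcal F_{t-1}\}-(1-\alpha)\bigr|\le{}&3\Delta_t+\pi_t+\varepsilon_t(\eta)+\sum_j\omega_j(3\Delta_j+\pi_j)\\
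&+3\Bigl(\sum_j\omega_j\varepsilon_j(\eta)^2\Bigr)^{1/2}+\sqrt{\frac{\gamma\log(2/\eta)}{4-2\gamma}}+2\gamma .
\end{aligned}
$$

The $\omega_j$ sum to at most one and discount the past over about $1/\gamma$ steps.

*Relation to earlier work.* Opoku and Banahene (2026) combine their per-step and long-run results only into a lower bound on the expected time average of $\alpha_t$. Theorem 2 is two-sided and concerns a single step. Its proof adds to Theorem 1 a contraction argument of the kind used in stochastic approximation. Gibbs and Candès (2021) and Zaffran et al. (2022) study the fluctuations of the level under specific stochastic models.

### 4.5 Lower bounds

**Theorem 3 (Sharpness of Theorem 1(a)).** *Take the fixed level $\alpha_t\equiv\alpha$, no gate, the pool $\{1,\dots,n\}$ and $t=n+1$. Let $(\mathcal F_i)$ be generated by the stream, and write $\mathrm{cov}_t=\mathbb P\{Y_t\in C_t\mid\mathcal F_{t-1}\}$.*

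*(a) For every $c<3$ there is $\zeta>0$ with the following property. For any $K$ and $h$, and any rules that compute forecasts and features from the past, there are streams, one for each $n$, such that*

$$\mathbb P\{\mathrm{cov}_t\le1-\alpha-c\Delta_t-\zeta\}\to1\qquad(n\to\infty).$$

*(b) There is $c_\alpha>0$, depending only on $\alpha$, with the following property. For all $K\ge1$, $h>0$, $\eta\in(0,1/4]$ and all sufficiently large $n$, there are a stream with independent uniform residuals and predictable features in the unit ball such that*

$$\mathbb P\Bigl\{\mathrm{cov}_t\le1-\alpha-c_\alpha\sqrt{\frac{\Gamma+\log(2/\eta)}{n_{\mathrm{eff},t}}}\Bigr\}>\eta .$$

**Remark 1 (The cost of dependence).** For independent residuals and fixed weights, $\widehat F_{w,t}$ concentrates around $\sum_iw_{i,t}F_i$, and the triangle inequality gives the bias term $\Delta_t$. Arbitrary dependence raises the best factor from one to exactly three. In part (b) we have $\Delta_t=0$, so $\Gamma$ is the cost of letting the current feature depend on the calibration residuals.

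### 4.6 Summary of what is proved

| Statement | Condition on the stream | Conclusion | Sharpness |
|---|---|---|---|
| Theorem 1(a) | none | error $3\Delta_t+\varepsilon_t$, plus ties | factor three optimal; order of $\varepsilon_t$ optimal without the gate |
| Theorem 1(b) | Lipschitz conditional laws | bias $L\bar d_t+\delta$ | term $K\log(2+L)$ not shown to be necessary |
| Corollary 1 | none | all comparison laws at once | factor three optimal |
| Theorem 2 | none | bound around $1-\alpha$ | no lower bound claimed |

## 5 Discussion and limitations

**What the results show.** DASC has a per-step guarantee when its features, its gate and its residuals are all computed from one stream. The method itself needs no change.

**Limits of the results.**

- *Constants.* The constant $c_0$ is not evaluated, and the proof gives a large value. The improvement is in the hypotheses and the rate. We do not claim a smaller numerical bound at the pool sizes in the experiments of Opoku and Banahene (2026).
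- *The mismatch is not observed.* Like $L$ and $\delta$, the quantity $\Delta_t$ cannot be computed from the data, and it can be large. There is thus no conflict with the impossibility of distribution-free conditional coverage (Barber et al., 2021).
- *Scope of the lower bounds.* They concern the weighted quantile, and another procedure might have a factor below three. Theorem 3(a) covers periodogram features, whereas Theorem 3(b) uses features built for the purpose. We do not show that $g_t$ is optimal.

## 6 Conclusion

On every stream, with high probability, the coverage error of DASC given the past is at most three times the weighted mismatch of the conditional laws, plus a tie term and a term of order $n_{\mathrm{eff}}^{-1/2}$. The factor three is optimal. A Lipschitz condition restores the bias term of the earlier theorem without any independence.

## Appendix A. Proofs

Write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{i-1}$. Suppose that $X_i$ is adapted, $\phi_i$ is predictable and $\mathbb E_{i-1}e^{X_i}\le e^{\phi_i}$. Markov's inequality for the exponential supermartingale gives

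$$\mathbb P\Bigl\{\sum_iX_i>\sum_i\phi_i+y\Bigr\}\le e^{-y}.\tag{5}$$

### Proof of Lemma 2

For $k\ge1$, round $u$ to the nearest multiple $u'$ of $2^{-k-2}$. Round $s$ to the nearest point $s'$ of a fixed $2^{-k-2}/L$-net of the unit ball. The net can be chosen with at most $(1+2^{k+3}L)^K$ points, and with one point if $L=0$. Put

$$v_i^k=\min\{1,u'+L\|S_i-s'\|+2^{-k-1}\},\qquad v_i^0=1 .$$

Then $v_i\le v_i^k\le v_i+2^{-k}$. As $(u,s)$ varies, $(v^{k-1},v^k)$ runs through a fixed list of at most $e^{CkH_L}$ pairs of predictable sequences.

Let $\lambda=\sqrt{H_L+x}$ and $\xi_i(v)=\mathbf 1\{U_i\le v\}-v$. If $a_i>0$, let $k_i$ be the least $k\ge0$ with $2^{-k}\le\lambda a_i$, and otherwise let $k_i=0$. We have $\xi_i(1)=0$ and $\xi_i(v_i)\le\xi_i(v_i^{k_i})+2^{-k_i}$. Since $\sum_ia_i2^{-k_i}\le\lambda$, it follows that

$$\sum_ia_i\xi_i(v_i)\le\lambda+\sum_{k\ge1}\sum_iX_{i,k},\qquad X_{i,k}=a_i\mathbf 1\{k_i\ge k\}\{\xi_i(v_i^k)-\xi_i(v_i^{k-1})\}.$$

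For a fixed pair, the $X_{i,k}$ are martingale differences with $|X_{i,k}|\le2^{1-k}/\lambda$ and $\mathbb E_{i-1}X_{i,k}^2\le2^{1-k}a_i^2$. Put $\lambda_k=2^{(k-1)/2}\lambda$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E_{i-1}e^{\lambda_kX_{i,k}}\le e^{\lambda^2a_i^2}$.

Apply (5) with $y=Ck\lambda^2$, and take a union bound over the pairs and over $k$. With probability at least $1-e^{-x}$, all of them satisfy $\sum_iX_{i,k}\le Ck2^{-k/2}\lambda$. Summing over $k$ proves the lemma. ∎

### Proof of Lemma 3

(a) Since $B(\chi)\le N$, we may assume $p\le N$. Call $i$ *selected* if $\chi_i=1$. In this part, sums over $i$ run over the selected indices.

Round $u$ down to a multiple of $1/N$ and replace each $b_i$ by $\min\{1,b_i+1/N\}$. The new vector belongs to $\mathcal A$, no indicator in the definition of $B$ decreases, and $3\sum_ib_i$ grows by at most $3$. At this additive cost, we restrict $u$ to $\{0,1/N,\dots,1\}$.

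*Step 1: predictable intervals.* For $k\ge0$ let

$$\mathcal L_k=\{(1+2^{-k})^{-l}:\ l=0,1,\dots,\lceil2^k\log_2N\rceil\}.$$

Its smallest element is at most $1/N$. For $z\in[0,1]$, let $[z]_k$ be the least element of $\mathcal L_k$ that is at least $z$. Then $[z]_k\le(1+2^{-k})z+1/N$.

A *code of level $k$* is a non-increasing sequence $(\beta_1,\dots,\beta_N)$ in $\mathcal L_k$. There are at most $(N+1)^{|\mathcal L_k|}$ such codes. Fix one, and let $i$ be the $l$th selected index. Let $l'\le l$ be the first position with $\beta_{l'}=\beta_l$, and let $j\le i$ be the $l'$th selected index. Define

$$J_i^k=[D_{ij}-\beta_l,\ D_{ij}+\beta_l]\cap[0,1].$$

For a fixed code, this interval is non-empty and is determined by $\mathcal F_{i-1}$.

Given $b\in\mathcal A$, its *matching code* takes $\beta_l$ to be the minimum of $[b_j]_k$ over the first $l$ selected indices. It is continued as a constant after the last selected index. For this code, the index $j$ above satisfies $b_j\le\beta_l\le[b_i]_k$. The definition of $\mathcal A$ then gives

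$$b_i\in J_i^k,\qquad |J_i^k|\le2b_i+2^{1-k}b_i+2/N.\tag{6}$$

*Step 2: envelopes.* For an interval $J=[J^-,J^+]\subseteq[0,1]$ put

$$\varphi_J(v)=-J^-+\mathbf 1\{0<v\le J^+\}\bigl\{1-(v-J^-)^+\bigr\}\in[-1,1].$$

For every $z\in J$ we have $\mathbf 1\{0<v\le z\}-z\le\varphi_J(v)$. Indeed, if $0<v\le z$ then $\varphi_J(v)=1-\max\{v,J^-\}\ge1-z$, and otherwise $\varphi_J(v)\ge-J^-\ge-z$.

The function $\varphi_J+J^-$ takes values in $[0,1]$, and its integral over $\mathbb R$ is $J^+-|J|^2/2$. Therefore

$$\int_0^1\varphi_J(y-u)\,dy\le\psi(|J|),\qquad\psi(z)=z-z^2/2 .$$

On $[0,1]$ the function $\psi$ is increasing and $1$-Lipschitz, and $\psi(\min\{1,2z\})\le2z-z^2$.

For a fixed $u$ and fixed codes of levels $0,\dots,k$, define

$$X_i^k=\min_{l\le k}\varphi_{J_i^l}(U_i-u),\qquad \Sigma_k=\sum_iX_i^k,\qquad M_k=\sum_i\int_0^1\min_{l\le k}\varphi_{J_i^l}(y-u)\,dy .$$

The terms of $M_k$ are the conditional means of the $X_i^k$. Write $T=\sum_ib_i$. When the codes match $b$, (6) and the bound $\sum_ib_i^2\ge T^2/N$ give, on every path,

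$$\sum_i\bigl(\mathbf 1\{u<U_i\le u+b_i\}-3b_i\bigr)\le\Sigma_k-2T,\tag{7}$$

$$M_k\le2T-T^2/N+2+2^{1-k}T.\tag{8}$$

*Step 3: chaining.* Fix an integer $\kappa\ge1$, and put $\lambda=2^{-\kappa}$ and $\lambda_k=2^k\lambda$ for $0\le k\le\kappa$. Keep $u$ and the codes fixed for the moment.

The variable $f_i=X_i^0+(J_i^0)^-$ lies in $[0,1]$ and has conditional mean at most $(J_i^0)^+$. Also $e^{\lambda f_i}\le1+(\lambda+\lambda^2)f_i$. By (5), except with probability $e^{-y_0}$,

$$\Sigma_0\le M_0+\lambda\sum_i(J_i^0)^++y_0/\lambda.\tag{9}$$

For $1\le k\le\kappa$, the variable $f_i=X_i^{k-1}-X_i^k$ lies in $[0,2]$, so $e^{-\lambda_kf_i}\le1-\lambda_k(1-\lambda_k)f_i$. By (5), except with probability $e^{-y_k}$,

$$\Sigma_k-\Sigma_{k-1}\le(1-\lambda_k)(M_k-M_{k-1})+y_k/\lambda_k.\tag{10}$$

There are at most $\exp\{C2^k\log^2(2N)\}$ choices of $u$ and of codes of levels $0,\dots,k$. Take $y_k=x+C2^k\log^2(2N)$ with a larger $C$. With probability at least $1-e^{-x}$, (9) and (10) then hold for all choices and all $k\le\kappa$.

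On this event, take any grid value $u$, any $b\in\mathcal A$ and its matching codes. By (6), $\sum_i(J_i^0)^+\le5T+2$. Adding (9) and (10), and using $\lambda_\kappa=1$, we obtain

$$\Sigma_\kappa\le\lambda_1M_0+\sum_{k=1}^{\kappa-1}(\lambda_{k+1}-\lambda_k)M_k+\lambda(5T+2)+\sum_{k=0}^\kappa\frac{y_k}{\lambda_k}.$$

The coefficients of the $M_k$ are non-negative and sum to one, and the coefficient of $M_k$ is at most $2^{k+1}\lambda$. So (8) gives

$$\Sigma_\kappa-2T\le-\frac{T^2}N+(4\kappa+5)\lambda T+3+\frac{2x+C\kappa\log^2(2N)}\lambda .$$

The first two terms on the right sum to at most $(4\kappa+5)^2\lambda^2N/4$, whatever the value of $T$. By (7), with probability at least $1-e^{-x}$,

$$B(\chi)\le C\Bigl\{\kappa^2\lambda^2N+\frac{x+\kappa\log^2(2N)}\lambda\Bigr\}.$$

*Step 4: moments.* The last bound holds for every $x\ge0$. Integrating the tail gives the same bound for $\|B(\chi)\|_{L^p}$, with $p$ in place of $x$.

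Put $z=N/p\ge1$, and let $\kappa$ be the least positive integer with $2^\kappa\ge z^{1/3}$. Then $z^{1/3}\le1/\lambda\le2z^{1/3}$ and $\kappa\le C\log(2z)$. Also $\log^2(2N)\le2\log^2(2z)+2\log^2p\le Cp\log^2(2z)$. Hence

$$\|B(\chi)\|_{L^p}\le Cp\,z^{1/3}\log^3(2z)\le Cp\,z^{2/5}=CN^{2/5}p^{3/5}.$$

(b) For $\tau\in(0,1)$, the predictable sequence $\chi_i^\tau=\mathbf 1\{a_i>\tau\}$ has at most $\lfloor\tau^{-2}\rfloor$ non-zero terms, and $a=\int_0^1\chi^\tau d\tau$. Thus $B(a)\le\int_0^1B(\chi^\tau)\,d\tau$. Use part (a) for $\tau\le p^{-1/2}$, and $B(\chi^\tau)\le\tau^{-2}$ for larger $\tau$. Minkowski's inequality gives

$$\|B(a)\|_{L^p}\le Cp^{3/5}\int_0^{p^{-1/2}}\tau^{-4/5}d\tau+\int_{p^{-1/2}}^1\tau^{-2}d\tau\le C\sqrt p .$$

Markov's inequality with $p=1+x$ completes the proof. ∎

### Proof of Lemma 4

By Lemmas 2 and 3(b), there is an absolute constant $c_1$ such that

$$\mathbb E\exp\{Z(a)^2/(2c_1^2)\}\le2e^{H/2}\tag{11}$$

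for every non-negative predictable $a$ with $\|a\|\le1$.

*Step 1: a fixed index set.* Fix a non-empty set $I\subseteq\{1,\dots,n\}$, and put $k_i^{I,s}=e^{-\|S_i-s\|^2/h^2}\mathbf 1\{i\in I\}$. We show that, with probability at least $1-\eta$,

$$Z(k^{I,s})\le C\|k^{I,s}\|\sqrt{H+\Gamma+\log(1/\eta)}\qquad\text{for all }\|s\|\le1.\tag{12}$$

For $\theta\in\mathbb R^K$ define the predictable sequence

$$a_i(\theta)=\exp\bigl\{\langle\theta,S_i\rangle-(h^{-2}+\tfrac12)\|S_i\|^2\bigr\}\mathbf 1\{i\in I\}.$$

Put

$$V(\theta)=\|a(\theta)\|^2,\qquad j(\theta)=\Bigl\lceil\log\frac{V(\theta)}{|I|}\Bigr\rceil,\qquad Q(\theta)=\frac{Z(a(\theta))^2}{2ec_1^2V(\theta)}.$$

For each integer $j$, the sequence

$$a_i^{(j)}=(|I|e^j)^{-1/2}a_i(\theta)\,\mathbf 1\Bigl\{\sum_{l\le i}a_l(\theta)^2\le|I|e^j\Bigr\}$$

is predictable and has norm at most one. On $\{j(\theta)=j\}$ we have $Q(\theta)\le Z(a^{(j)})^2/(2c_1^2)$. Since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}\le4$, (11) gives

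$$\mathbb E\bigl[e^{Q(\theta)}/\{1+j(\theta)^2\}\bigr]\le8e^{H/2}.$$

Let $\mu=N(0,\sigma^2\mathrm{Id})$ with $\sigma^2=1+4/(Kh^4)$, and let $\nu_s=N(2s/h^2,\mathrm{Id})$. For $\|s\|\le1$,

$$\mathrm{KL}(\nu_s\|\mu)=\frac12\Bigl\{K\log\sigma^2+\frac{K+4\|s\|^2h^{-4}}{\sigma^2}-K\Bigr\}\le\frac K2\log\sigma^2\le2\Gamma .$$

By Fubini's theorem and Markov's inequality, $\int e^Q(1+j^2)^{-1}d\mu\le8e^{H/2}/\eta$ with probability at least $1-\eta$. On this event, the variational inequality $\int f\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^fd\mu$ gives, for all $\|s\|\le1$,

$$\int Q\,d\nu_s\le2\Gamma+H/2+\log(8/\eta)+\int\log(1+j^2)\,d\nu_s.\tag{13}$$

To bound the last term, observe that

$$e^{|j(\theta)|-1}\le\frac{V(\theta)}{|I|}+\frac{|I|}{V(\theta)}\le\frac1{|I|}\sum_{i\in I}\{a_i(\theta)^2+a_i(\theta)^{-2}\}.$$

The Gaussian moment generating function gives $\int a_i^{\pm2}d\nu_s\le e^{3+6/h^2}$ for $i\in I$. By Jensen's inequality, $\int|j|\,d\nu_s\le5+6h^{-2}$. The last term of (13) is therefore at most $2\log(6+6h^{-2})$, which is at most $C+\Gamma$ by (1).

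The same moment generating function gives

$$\bar a_i:=\int a_i\,d\nu_s=e^{\|s\|^2/h^2}k_i^{I,s},\qquad\int a_i^2\,d\nu_s=e^{\|S_i\|^2}\bar a_i^2\le e\,\bar a_i^2 .$$

By convexity of $Z$ and the Cauchy–Schwarz inequality,

$$Z(\bar a)\le\int Z(a(\theta))\,d\nu_s\le C\Bigl(\int V\,d\nu_s\Bigr)^{1/2}\Bigl(\int Q\,d\nu_s\Bigr)^{1/2}\le C\|\bar a\|\Bigl(\int Q\,d\nu_s\Bigr)^{1/2}.$$

Homogeneity and (13) give (12). Taking the whole pool and $s=S_t$ proves the lemma for the ungated method.

*Step 2: the gate.* Let $M$ be the power of two with $n\le M<2n$. For $0\le k\le\log_2M$, a *block of level $k$* is a non-empty set of the form $\{i\in\{1,\dots,n\}:x<t-i\le x'\}$, where $0\le x<x'\le M$ are multiples of $2^{-k}M$. There are at most $4^k$ such blocks. Apply (12) to each with $\eta8^{-k}/2$ in place of $\eta$. All these bounds hold together with probability at least $1-\eta$.

Put $w_*=\max_iw_{i,t}$ and $k_0=\lceil\log_2(Mn_{\mathrm{eff},t}w_*^2)\rceil$. Since $w_*^2\le1/n_{\mathrm{eff},t}\le Mw_*^2$, we have $0\le k_0\le\log_2M$. Also $k_0\le2+g_t/\log2$.

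The binary expansion of $m_t$ splits the gated pool into at most one block of level $k_0$ and, for each $k>k_0$, at most one block of level $k$ with $2^{-k}M$ elements. The restriction of $w_{\cdot,t}$ to the block $I$ of level $k\ge k_0$ is a positive multiple of $k^{I,S_t}$. Its squared norm is at most $2^{k_0-k}/n_{\mathrm{eff},t}$. Since $Z$ is subadditive,

$$Z(w_{\cdot,t})\le C\sum_{k\ge k_0}2^{(k_0-k)/2}\sqrt{\frac{H+\Gamma+k+\log(1/\eta)}{n_{\mathrm{eff},t}}}\le C\sqrt{\frac{H+\Gamma+g_t+\log(1/\eta)}{n_{\mathrm{eff},t}}}.\qquad∎$$

### Proof of Theorem 1

Apply Lemma 1 with $w=w_{\cdot,t}$, $G=F_t$ and $s=S_t$. Lemmas 2 to 4 also hold for the variables $1-U_i$, which are again conditionally uniform. For (a), use (2) and apply Lemma 4 with $\eta/4$ to $A_0$, to $B$ and to their two reflected versions. For (b), use (3) and apply Lemma 4 with $\eta/2$ to $A_L$ and its reflected version. For $c_0$ large enough, this gives $\mathbb P(\mathcal B_t)\ge1-\eta$.

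The event $\mathcal B_t$ does not involve the auxiliary variables, so it belongs to the original $\mathcal F_{t-1}$. Conditioning on an event of positive probability in $\mathcal F_0$ leaves every $F_i$ unchanged. The bound holds under each such conditional measure, and therefore $\mathbb P(\mathcal B_t\mid\mathcal F_0)\ge1-\eta$.

For $\alpha_t\in\{0,1\}$, (4) follows from the conventions. For $\alpha_t\in(0,1)$, the conditional coverage is $F_t(q_t)$, because $q_t$ is $\mathcal F_{t-1}$-measurable. The definition of the quantile gives $\widehat F_{w,t}(q_t^-)\le1-\alpha_t\le\widehat F_{w,t}(q_t)$. With $d=\|\widehat F_{w,t}-F_t\|_\infty$ we obtain

$$F_t(q_t)\ge1-\alpha_t-d,\qquad F_t(q_t)\le\widehat F_{w,t}(q_t)+d,\qquad F_t(q_t^-)\le1-\alpha_t+d .$$

The last two inequalities bound $F_t(q_t)$ by $1-\alpha_t+d$ plus the jump at $q_t$ of $\widehat F_{w,t}$ and of $F_t$, respectively. On $\mathcal B_t$ we have $d\le\Lambda_t$, which proves (4). ∎

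### Proof of Corollary 1

Use Lemma 1 with $w_i=1/n$. Both $A_0(w)$ and its reflected version are at most the Kolmogorov distance between the empirical law of the $U_i$ and the uniform law. For independent uniform variables, this distance exceeds $z$ with probability at most $2e^{-2nz^2}$ (Massart, 1990).

By Lemma 3(a) with $N=n$ and $p=1+\log 2n$, and by Markov's inequality, $B(w)$ exceeds $C(\log(2n)/n)^{3/5}$ with probability at most $1/(2n)$. The same holds for its reflected version. A union bound completes the proof. ∎

### Proof of Theorem 2

Put $p_j=\mathbb P\{E_j=1\mid\mathcal F_{j-1}\}$, $e_j=|p_j-\alpha_j|$ and $W_j=(\|\widehat F_{w,j}-F_j\|_\infty-3\Delta_j)^+$. The level moves by at most $\gamma$ per step. It rises when it is below $0$ and falls when it is above $1$, so it stays in $[-\gamma,1+\gamma]$. With the last paragraph of the proof of Theorem 1, this gives

$$e_j\le3\Delta_j+\pi_j+W_j+\gamma.\tag{14}$$

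*The level.* Write $x_j=\alpha_j-\alpha$. Projection does not increase the distance to $\alpha$, so for both updates

$$|x_{j+1}|\le|(1-\gamma)x_j-\gamma(E_j-p_j)|+\gamma e_j .$$

Let $\bar e_{t_0}=0$ and $\bar e_{j+1}=(1-\gamma)\bar e_j+\gamma e_j$, so that $\bar e_t=\sum_j\omega_je_j$. The predictable variables $y_j=(|x_j|-\bar e_j)^+$ satisfy $y_{t_0}=0$ and

$$y_{j+1}\le|(1-\gamma)\operatorname{sgn}(x_j)\,y_j-\gamma(E_j-p_j)| .$$

Hoeffding's lemma gives, for all $\lambda>0$,

$$\mathbb E_{j-1}\cosh(\lambda y_{j+1})\le e^{\lambda^2\gamma^2/8}\cosh\{\lambda(1-\gamma)y_j\}.$$

By iteration, $\mathbb E\cosh(\lambda y_t)\le\exp\{\lambda^2\gamma/(16-8\gamma)\}$. Markov's inequality, optimised over $\lambda$, shows that with probability at least $1-\eta$,

$$|\alpha_t-\alpha|\le\sum_j\omega_je_j+\sqrt{\gamma\log(2/\eta)/(4-2\gamma)}.\tag{15}$$

*The sampling terms.* Put $X_j=(n_{\mathrm{eff},j}W_j^2/c_0^2-\Gamma-g_j-\log2)^+$. By Theorem 1(a), $\mathbb P\{X_j>x\}\le e^{-x}$, and so $\mathbb Ee^{X_j/2}\le2$. Since $\sum_j\omega_j\le1$, Jensen's inequality gives $\mathbb E\exp(\frac12\sum_j\omega_jX_j)\le2$. Hence $\sum_j\omega_jX_j\le2\log(2/\eta)$ with probability at least $1-\eta$.

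We have $W_j\le\varepsilon_j(\eta)+c_0\sqrt{X_j/n_{\mathrm{eff},j}}$. On the event just described, the Cauchy–Schwarz inequality gives

$$\sum_j\omega_jW_j\le(1+\sqrt2)\Bigl(\sum_j\omega_j\varepsilon_j(\eta)^2\Bigr)^{1/2}.\tag{16}$$

Finally, $W_t\le\varepsilon_t(\eta)$ with probability at least $1-\eta$. Insert this bound and (14) to (16) into $|p_t-\alpha|\le e_t+|\alpha_t-\alpha|$. ∎

### Proof of Theorem 3

(a) Choose $b>0$ so small that $u=1-\alpha-2b+b^2$ satisfies $u>b$ and $u+2b<1$, and that

$$2\zeta:=3b-b^2-c(b+4b^2)>0 .$$

Start from the interval $I_1=(1,2)$, and let $z_i$ be the midpoint of $I_i$. For $i\le n$, given the past, let $R_i$ equal $0$, $z_i$ or $3$ with probabilities $u$, $2b$ and $1-u-2b$. Call $i$ a *hit* if $R_i=z_i$. Let $I_{i+1}$ be the open upper half of $I_i$ after a hit, and the open lower half otherwise.

At time $t=n+1$, let $R_t$ equal $0$, $z_t$ or $3$ with conditional probabilities $u-b$, $2b$ and $1-u-b$. The stream is $Y_i=\widehat f_i+R_i$.

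If $i$ is a hit then $z_i<z_t$, and $F_i-F_t$ takes the successive values $b,3b,b$ on $[0,3)$. Otherwise $z_i>z_t$, and the values are $b,-b,b$. Hence

$$\Delta_t=b+2b\sum_iw_{i,t}\mathbf 1\{i\text{ is a hit}\}.$$

Label the three possible outcomes at each step $i\le n$ by $0,1,2$. The labels have the same conditional law at every step. Append one more independent label with this law, and apply Theorem 1(a) to the labels with the same features. Their mismatch is zero, and $n_{\mathrm{eff},t}\ge ne^{-4/h^2}\to\infty$. So the weighted frequencies of zeros and of hits tend in probability to $u$ and $2b$.

It follows that $\Delta_t\to b+4b^2$ and $\widehat F_{w,t}(z_t^-)\to u+2b>1-\alpha$ in probability. With probability tending to one, therefore, $0\le q_t<z_t$ and

$$\mathrm{cov}_t=u-b=1-\alpha-c(b+4b^2)-2\zeta\le1-\alpha-c\Delta_t-\zeta .$$

(b) *Step 1: candidate features.* Suppose first that $h\le1$. Put $k=\min\{K,\lfloor h^{-4}\rfloor\}$, and embed the cube $\mathcal Q=[-k^{-1/2},k^{-1/2}]^k$ in the unit ball of $\mathbb R^K$. Let $\mathcal S$ be a maximal $\varrho$-separated subset of $\mathcal Q$, where $\varrho=\max\{h,h^2\sqrt k\}/6$.

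The balls of radius $\varrho$ around $\mathcal S$ cover $\mathcal Q$, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence $|\mathcal S|\ge(3\varrho)^{-k}$. With $y=1/(kh^4)\ge1$ we have $(3\varrho)^{-1}\ge2y^{1/4}$, so

$$\log|\mathcal S|\ge\tfrac k4\log(16y)\ge\Gamma/4 .$$

For $k=K$ the last step is immediate. For $k<K$ it follows from $k\ge h^{-4}/2\ge\Gamma/2$.

*Step 2: correlations.* Let $S_1,\dots,S_n$ be the first terms of a deterministic sequence that is equidistributed in $\mathcal Q$. Let $w(s)$ be the normalised kernel weights centred at $s$. As $n\to\infty$,

$$\frac{\langle w(s),w(s')\rangle}{\|w(s)\|\,\|w(s')\|}\to\rho(s,s')=\exp\Bigl\{\Psi\Bigl(\frac{s+s'}2\Bigr)-\frac{\Psi(s)+\Psi(s')}2\Bigr\},$$

where $\Psi(s)=\log\int_{\mathcal Q}\exp\{(4\langle s,x\rangle-2\|x\|^2)/h^2\}\,dx$.

The Hessian of $\Psi$ at $s\in\mathcal Q$ is $16h^{-4}$ times the covariance matrix of a product law. The $j$th factor has density proportional to $e^{-2(x-s_j)^2/h^2}$ on $[-k^{-1/2},k^{-1/2}]$. This density is at most $e^2/\min\{h,k^{-1/2}\}$, so its variance is at least $\min\{h^2,k^{-1}\}/C$. The Hessian is therefore at least $\mathrm{Id}/(C\varrho^2)$ on $\mathcal Q$. Consequently $\rho(s,s')\le\rho_0$ for distinct $s,s'\in\mathcal S$, with an absolute constant $\rho_0<1$.

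*Step 3: the Gaussian maximum.* Let $(\xi_s)_{s\in\mathcal S}$ be centred Gaussian with covariance $\rho$. We use two standard facts (Boucheron et al., 2013). Sudakov's minoration states that $\mathbb E\max_s\xi_s\ge d\sqrt{\log|\mathcal S|}/C$ when all pairwise $L^2$ distances are at least $d$. The variance of a Gaussian maximum is at most the largest variance of a coordinate, which is one here.

By Chebyshev's inequality, $\max_s\xi_s\ge\sqrt\Gamma/C-2$ with probability at least $3/4$. For $\eta\le1/4$, a single coordinate exceeds $\sqrt{\log(2/\eta)}/C$ with probability greater than $\eta$. Taking the larger of the two thresholds, we find an absolute $c_2>0$ such that

$$\mathbb P\{\max_s\xi_s>z\}>\eta,\qquad z=c_2\sqrt{\Gamma+\log(2/\eta)}.\tag{17}$$

If $h>1$ then $\Gamma\le1$. In that case (17) holds, after decreasing $c_2$ if necessary, with $\mathcal S=\{0\}$ and all features equal to $0$.

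*Step 4: the stream.* Let $\widehat f_i=0$, and let the $Y_i=R_i$ be independent and uniform on $[0,1]$. For $s\in\mathcal S$ put

$$\sigma_s=\sqrt{\alpha(1-\alpha)}\,\|w(s)\|,\qquad u_s=1-\alpha-z\sigma_s,\qquad T_s=\frac1{\sigma_s}\sum_{i\le n}w_i(s)\bigl(\mathbf 1\{R_i\le u_s\}-u_s\bigr).$$

The weights are deterministic and have bounded ratios, and $u_s\to1-\alpha$. By the Lindeberg central limit theorem, $(T_s)$ converges in law to $(\xi_s)$. By (17), $\mathbb P\{\max_sT_s>z\}>\eta$ for all large $n$.

Let $S_t$ be the first maximiser of $T_s$ in a fixed ordering of $\mathcal S$. It is $\mathcal F_{t-1}$-measurable. If $T_{S_t}>z$, then $\widehat F_{w,t}(u_{S_t})>1-\alpha$, and so $\mathrm{cov}_t=q_t\le u_{S_t}$. Since $\|w(S_t)\|=n_{\mathrm{eff},t}^{-1/2}$, the claim holds with $c_\alpha=c_2\sqrt{\alpha(1-\alpha)}$. ∎
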